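# Model-Free Estimation of Rank-Tracking Probabilities over an Age Range: Minimax Rates and Optimal Visit Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rank-tracking probabilities (RTPs) are usually defined at two time points, whereas the persistence of a risk factor concerns a whole age range. We study the probability that an outcome stays above a threshold curve throughout an interval, using $n$ subjects with $m$ visits each between entry and exit. No copula, Markov, or other dependence model is imposed. We assume that the outcome is measured exactly, that its excess over the threshold lies in a Hölder ball of order $\beta$, and that the minimum excess does not concentrate near zero. With $\ell=\min(m,\log n)$, the minimax absolute error, optimized over all visit schedules including adaptive ones, has exact order $n^{-1/2}+(m\ell)^{-\beta}$. Randomly placed bursts of visits attain this rate, whereas one visit per period gives only $n^{-1/2}+m^{-\beta}$. Independent uniform visit times are optimal for $\beta\le2$. For $\beta>2$ they are in general suboptimal, and we determine their rate up to an arbitrarily small power of $\ell$. Under additional regularity of the marginal distributions, the optimal rate is unchanged when the threshold is an unknown quantile curve. With Gaussian measurement error, uniform visit times, and $\log n$ at most a small power of $m$, the gain from $\ell$ disappears.

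*Key words and phrases:* Longitudinal study, measurement burst, minimax rate, partial identification, polynomial approximation, rank-tracking probability.

## 1. Introduction

Cohort studies of disease risk factors are often meant to find out whether an unfavorable status lasts. In the National Heart, Lung, and Blood Institute Growth and Health Study (NGHS), for example, one wishes to know how many girls with high blood pressure at entry keep that status through adolescence. Means and serial correlations do not determine this proportion.

Wu and Tian (2013) quantified tracking by the rank-tracking probability (RTP), the conditional probability of a status at one age given the status at an earlier age. Zhang, Wu and Wu (2024) estimated it by smoothing bivariate parametric copula fits. Among the problems they left open are RTPs at three or more time points, and dependence structures outside the candidate copula families.

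We take up both problems together. The status must hold at every time in a set, which may be an entire interval, and the dependence structure is unspecified. The difficulty is that the event is observed for no subject, because an outcome may leave the high range and return between visits. A Gaussian or Markov model fills these gaps by assumption; see Aue, Hörmann and Ofner (2026) for recent theory of that kind. Without a model, the obvious method is to reconstruct each path. However, $m$ evaluations determine the minimum of a Hölder function of order $\beta$ only to order $m^{-\beta}$, even if they are chosen randomly and adaptively (Novak (1988)).

We show that the population probability can be estimated more accurately than this. Put $\ell=\min(m,\log n)$. For exactly measured outcomes, and under the smoothness and margin conditions C1–C2 below, the minimax errors over an interval are as follows.

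| Visit schedule | Order of the minimax error |
|---|---|
| One visit per period | $n^{-1/2}+m^{-\beta}$ |
| Independent uniform times, $\beta\le2$ | $n^{-1/2}+(m\ell)^{-\beta}$ |
| Independent uniform times, $\beta>2$ | $n^{-1/2}+\min\{m^{-2}\ell^{2-2\beta},\,m^{-\beta}\ell^{-1}\}$, up to any small power of $\ell$ |
| Random bursts, and the best of all schedules | $n^{-1/2}+(m\ell)^{-\beta}$ |

Thus $m$ well-placed visits do the work of $m\min(m,\log n)$ regular ones. In an unlimited cohort they do the work of $m^2$.

Sparse-to-dense theory is well developed for mean and covariance functions (Cai and Yuan (2011); Zhang and Wang (2016); Berger, Hermann and Holzmann (2023)). Those targets depend on only one or two time points. The work closest to ours concerns finitely many binary variables. Linial and Nisan (1990) and Kahn, Linial and Samorodnitsky (1996) showed that intersections of about $\sqrt K$ events approximately determine the probability of a union of $K$ events. Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017) studied the probability of a binary vector whose coordinates are erased independently. Our polynomial scores and moment-matching lower bounds follow these papers and Wu and Yang (2019). The quantity $m\min(m,\log n)$ appears in the binomial mixture problem of Vinayak et al. (2019); see also Lee and Kennedy (2026). The exponent $2\beta$ appears in quantum maximization of a single Hölder function (Goćwin (2006)).

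To our knowledge, the minimax rates for random paths, the optimization over visit schedules, the change of behavior at $\beta=2$, and the treatment of unknown quantile curves are new.

Section 2 describes the data and the targets. Section 3 gives the estimators and the theorems. Section 4 relates them to the NGHS design, and Section 5 discusses limitations. All proofs are in the Supplementary Material at the end of the paper.

## 2. Data Structure and RTPs

### 2.1. Longitudinal observations and visit schedules

Let $Y_1,\dots,Y_n$, $n\ge3$, be independent copies of a continuous process $\{Y(t):t\in[0,1]\}$. Each subject is observed at entry ($t=0$), at exit ($t=1$), and at up to $m\ge1$ further times. Observations are exact, except in Theorem 5.

A *schedule* is any rule for choosing these times. It may be randomized, and each choice may depend on all data collected so far from all subjects. It need not even respect chronological order. With $r=\lceil\beta\rceil$, we single out three nonadaptive schedules.

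* A *regular schedule* has one visit in each period $[(j-1)/m,j/m)$, at a fixed or random position.
* The *random schedule* has $m$ independent uniform visit times.
* A *burst schedule* has $\lfloor m/r\rfloor$ independent uniform anchors. For each anchor $T$, a fixed rule selects $r$ distinct visit times that include $T$ and lie within $\Delta=1/(m\ell)$ of it.

Random times are independent across subjects and independent of the paths. For $\beta\le1$, the last two schedules coincide. Bursts are already used for other purposes in health research (Sliwinski (2008)).

### 2.2. The RTPs over a set of time points

Let $y(t)$ be a threshold curve, and let $S\subseteq[0,1]$ be a closed set containing $0$. Write
$$X(t)=Y(t)-y(t),\qquad M=\min_{t\in S}X(t),$$
and define
$$P_S=P(M>0),\qquad RTP_S=P\{Y(t)>y(t)\text{ for all }t\in S\mid Y(0)>y(0)\}=\frac{P_S}{P\{X(0)>0\}}.\tag{2.1}$$
A two-point set gives the usual RTP, a finite set gives the RTP at several ages, and $S=[0,1]$ gives uninterrupted persistence.

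In the threshold-based problem, $y$ is known. In the quantile-based problem, $y(t)=y_\alpha(t)$ is the unknown $\alpha$-quantile of $F_t(z)=P\{Y(t)\le z\}$, for a fixed $\alpha\in(0,1)$, and the denominator in (2.1) is $1-\alpha$. The threshold is taken as known except in Theorem 4.

## 3. Estimation by Polynomial Scores

The method has two steps. First, the visits of a subject are converted into $k$ conditionally independent *probes*. A probe is positive only if it proves that $M\le0$. Second, the number $N$ of positive probes is converted into a score, and the scores are averaged over subjects.

### 3.1. Probes

Let $\mathcal H(\beta,L)$ be the set of functions $f$ on $[0,1]$ with $r-1$ derivatives such that
$$\|f\|_\infty\le L,\qquad |f^{(r-1)}(t)-f^{(r-1)}(u)|\le L|t-u|^{\beta-r+1}.$$

Under a burst schedule, let $Q$ be the polynomial of degree less than $r$ that interpolates $X$ on the burst with anchor $T$. The *burst probe* is positive if
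$$Q(t)+L(|t-T|+2\Delta)^\beta\le0\quad\text{for some }t\in S.\tag{3.1}$$

Under the random schedule with $S=[0,1]$, the *count probe* at a visit time $T$ is positive if
$$\min\{X(0),X(T),X(1)\}\le0.\tag{3.2}$$

### 3.2. Scores

Given the path, $N$ has a $\mathrm{Bin}(k,W)$ distribution, where $W=0$ if $M>0$. The naive score $1_{[N=0]}$ has conditional mean $(1-W)^k$, so it misses excursions with $W$ below $1/k$. Scores that may be negative resolve a finer scale.

Let $\mathrm{Ch}_J$ be the Chebyshev polynomial of degree $J$. For positive integers $s$ and $J$ with $2sJ\le k$, put
$$\Phi_J(x)=\frac{1-\mathrm{Ch}_J(1-2x)}{2J^2x},\qquad q(w)=(1-w)^{k-sJ}\,\Phi_J\Big(\frac{kw}{4sJ}\Big)^s.$$
The polynomial $q$ has degree at most $k$. Hence there are unique numbers $g(0),\dots,g(k)$ with $q(w)=\sum_jg(j)\binom kjw^j(1-w)^{k-j}$. Our estimator is
$$\widehat P_S=\frac1n\sum_{i=1}^ng(N_i),\qquad J=\max\Big\{1,\Big\lfloor\frac{\min(k,\log n)}{10s}\Big\rfloor\Big\}.\tag{3.3}$$
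The *burst estimator* uses (3.1) and $s=r+1$. The *count estimator* uses (3.2) and $s=3$. If $k<2s$, we set $\widehat P_S=0$.

### 3.3. Minimax properties

Fix $\beta>0$, $L\ge2$, and $A\ge1$. We make the following assumptions.

**C1.** $X\in\mathcal H(\beta,L)$ almost surely.

**C2.** $P(|M|\le x)\le Ax$ for all $x>0$.

For a schedule $\mathcal D$, define
$$R(\mathcal D)=\inf_{\widehat P}\ \sup\ E|\widehat P-P_{[0,1]}|,$$
where the supremum is over all laws satisfying C1–C2 with $S=[0,1]$. Put
$$\psi_{n,m}=n^{-1/2}+(m\ell)^{-\beta}.$$
The positive constants $c$ and $C$, and those implicit in $\asymp$, depend on the fixed parameters of each statement. They never depend on $n$, $m$, $S$, or the law of the process.

#### 3.3.1. The optimal rate

**Theorem 1.** *For all $n\ge3$ and $m\ge1$,*
$$\inf_{\mathcal D}R(\mathcal D)\asymp\psi_{n,m}.$$
*Moreover, the following statements hold.*

*(a) For every $S$ and every law satisfying* C1–C2*, the burst estimator has $E|\widehat P_S-P_S|\le C\psi_{n,m}$.*

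*(b) For a fixed such law and set, if $n\to\infty$ and $n^{-1/(2\beta)}m\log n\to\infty$, then $\sqrt n(\widehat P_S-P_S)$ converges in law to $N(0,P_S(1-P_S))$.*

*(c) Among pairs of laws that satisfy* C1–C2 *with $S=[0,1]$ and have the same distributions at every $m$ time points, the supremum of the difference in $P_{[0,1]}$ is of order $m^{-2\beta}$.*

Part (c) measures how much the marginals and all $m$-variate copulas, taken together, leave undetermined.

#### 3.3.2. Random and regular schedules

**Theorem 2.** *Let $\mathcal D$ be the random schedule.*

*(a) If $\beta\le2$, then $R(\mathcal D)\asymp\psi_{n,m}$. This rate is attained by the count estimator, which does not use $\beta$, $L$, or $A$.*

*(b) If $\beta>2$, put $\rho_{n,m}=\min\{m^{-2}\ell^{2-2\beta},\,m^{-\beta}\ell^{-1}\}$. For each fixed $\eta>0$,*
$$c\,(n^{-1/2}+\ell^{-\eta}\rho_{n,m})\le R(\mathcal D)\le C\,(n^{-1/2}+\ell^{\eta}\rho_{n,m}).$$

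When $m$ grows as a power of $n$, the term $m^{-\beta}$ is thus divided by $(\log n)^\beta$ for $\beta\le2$, but only by $(\log n)^{1+o(1)}$ for $\beta>2$. The exponent of the logarithm drops from two to one. The reason is that the first derivative vanishes at an interior minimum, so a single nearby visit gives second-order accuracy. Using more smoothness at the same scale requires several nearby visits, which independent times rarely supply.

**Theorem 3.** *Fix an integer $k_0$. If a schedule $\mathcal D$ never gives a subject more than $k_0$ visits in an interval of length $1/m$, then $R(\mathcal D)\ge c(n^{-1/2}+m^{-\beta})$. For every regular schedule, $R(\mathcal D)\asymp n^{-1/2}+m^{-\beta}$.*

**Remark 1.** The risk bounds in Theorems 1–3 also hold for $RTP_S$ if $P\{X(0)>0\}\ge p_0$, for a fixed $p_0\in(0,1/2]$. For the upper bounds, divide by the larger of $p_0$ and the observed proportion at entry. In each lower bound, the two laws we construct have the same denominator, and it is at least $1/2$.

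**Remark 2.** The bound for the count estimator remains valid if, given the path, the visit times are independent draws from an unknown, path-dependent density that is bounded below by a positive constant. The proof uses only a lower bound on $W$, which changes by that constant factor.

#### 3.3.3. Quantile-based RTPs

We now add two conditions on the marginal distributions.

**C3.** For some $\gamma>\beta$, the function $t\mapsto F_t(z)$ belongs to $\mathcal H(\gamma,L)$ for every $z$.

**C4.** Each $F_t$ has a density bounded by $A$. The density is at least $a_0$ on $[y_\alpha(t)-a_0,\,y_\alpha(t)+a_0]$, where $0<a_0\le\min(\alpha,1-\alpha)$.

**Theorem 4.** *Let the threshold $y_\alpha$ be unknown. Consider the laws for which $Y\in\mathcal H(\beta,L)$ almost surely and* C2–C4 *hold. Under a burst schedule, for every $S$, there is an estimator of $RTP_S$ with mean absolute error at most $C\psi_{n,m}$ over this class. For $S=[0,1]$, every schedule and estimator has worst-case error at least $c\psi_{n,m}$.*

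#### 3.3.4. Measurement error

**Theorem 5.** *Under the random schedule $\mathcal D$, suppose that each observation carries an independent $N(0,\sigma^2)$ error, with $\sigma>0$ fixed. If $\log n\le m^{1/(10\beta+6)}$, then*
$$R(\mathcal D)\asymp n^{-1/2}+\Big(\frac{\log m}{m}\Big)^{\beta/(2\beta+1)}.$$

This rate is attained by smoothing each subject separately. In this range, pooling subjects does not improve the second term.

## 4. Implications for the NGHS Design

As described by Zhang, Wu and Wu (2024), the NGHS followed 2,379 girls for up to ten annual visits. Annual visits form a regular schedule, as do the stratified times in that paper's simulation. The proof of Theorem 3 gives two laws that produce identically distributed data under such a schedule, yet have persistence probabilities differing by order $m^{-\beta}$. Enrolling more subjects cannot remove this error.

Theorems 1 and 2 show that its order can be reduced without adding visits, by allowing visits to cluster. For a study of this size, $\ell$ is about $7.8$, and $\Delta$ corresponds to about seven weeks in a ten-year follow-up. These are statements about orders of magnitude. The constants in (3.3) are chosen for the proofs, and we make no claim about numerical gains for the NGHS data.

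## 5. Discussion

For exactly measured paths satisfying C1–C2, tracking over any set of ages can be estimated without a dependence model, with an error bound that does not grow with the number of ages. Over an interval, the best schedule attains the root-$n$ rate exactly when $m$ is at least of order $n^{1/(2\beta)}/\log n$.

Several questions remain. Theorem 2(b) leaves a factor $\ell^{\pm\eta}$. The burst estimator requires $\beta$ and $L$, and C1 excludes paths with unbounded Hölder norms. Theorem 5 does not cover error variances that tend to zero. Continuous covariates and finite-sample tuning of the scores also need further study.

## Supplementary Material

If $m$ is bounded, the upper bounds are trivial, so we take $m$ large enough for the constructions to be defined. Write $D=-M$, and let $t^*$ be the leftmost minimizer of $X$ on $S$.

### S1. Lemmas for the upper bounds

**Lemma 1.** *On $[0,1]$, $0\le\Phi_J(x)\le\min\{1,(J^2x)^{-1}\}$, and $\Phi_J(0)=1$. The absolute values of the coefficients of $\Phi_J^s$ sum to at most $6^{sJ}$. If $2sJ\le k$, then $g(0)=1$, $g(j)=0$ for $j>sJ$, $|g|\le6^{sJ}$, and*
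$$|q(w)|\le\min\Big\{1,\Big(\frac{4s}{kJw}\Big)^s\Big\},\qquad 0\le w\le1.$$

*Proof.* For $x=\sin^2(\theta/2)$,
$$\Phi_J(x)=\frac{\sin^2(J\theta/2)}{J^2\sin^2(\theta/2)},$$
which is the Fejér kernel divided by $J$. This gives the first assertion. It also shows that all $J-1$ zeros of $\Phi_J$ are positive. The coefficients of $\Phi_J^s=\sum_ia_ix^i$ therefore alternate in sign, and $\sum_i|a_i|=\Phi_J(-1)^s\le6^{sJ}$.

Put $w_0=4sJ/k$ and $x=w/w_0$. For $x\le1$, the bound on $q$ follows from the first assertion. For $x>1$, it follows from
$$|\Phi_J(x)|\le\frac{(4x)^J}{J^2x}\le\frac{e^{2Jx}}{J^2x},\qquad (1-w)^{k-sJ}\le e^{-kw/2}=e^{-2sJx}.$$

Finally, with $d=sJ$,
$$w^i(1-w)^{k-d}=\sum_{j=i}^d\binom{d-i}{j-i}w^j(1-w)^{k-j}.$$
Hence $g(j)=0$ for $j>d$, and otherwise $g(j)=\sum_{i\le j}a_iw_0^{-i}\binom{d-i}{j-i}/\binom kj$. The ratio of binomial coefficients is at most $\binom{k-i}{j-i}/\binom kj\le(j/k)^i\le w_0^i$. ∎

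**Lemma 2.** *Suppose that $N\sim\mathrm{Bin}(k,W)$, given the path and possibly some auxiliary variables. Suppose also that*
$$P(M>0,W>0)+P(M\le0,W\le w)\le\omega(w),\qquad w>0,\tag{S.1}$$
*where $\omega(\lambda w)\le\lambda^{s-1}\omega(w)$ for $\lambda\ge1$. Put $\omega_*=\omega(1/(kJ))$. Then $|Eg(N)-P_S|\le C\omega_*$ whenever $2sJ\le k$. For the estimator* (3.3) *and $\widetilde P_S=n^{-1}\sum_i1_{[M_i>0]}$,*
$$E|\widehat P_S-\widetilde P_S|\le C\{\omega_*+(n^{-1/2}\omega_*)^{1/2}\}.\tag{S.2}$$
*In particular, $E|\widehat P_S-P_S|\le C(n^{-1/2}+\omega_*)$.*

*Proof.* If an event $\mathcal E$ satisfies $P(\mathcal E,W\le w)\le\omega(w)$ for all $w>0$, a dyadic decomposition gives
$$E\big[1_{\mathcal E}\min\{1,(u/W)^s\}\big]\le\omega(u)+\sum_{j\ge0}2^{-js}\omega(2^{j+1}u)\le C\omega(u).\tag{S.3}$$

Let $\Gamma=g(N)-1_{[M>0]}$. It vanishes on $\{M>0,W=0\}$, and $P(M>0,W>0)\le\omega_*$. Lemma 1 and (S.3), with $\mathcal E=\{M\le0\}$ and $u=4s/(kJ)$, give $|E\Gamma|\le C\omega_*$.

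Next, Markov's inequality applied to $e^{-N}$ gives
$$P(N\le sJ\mid W)\le\min\{1,e^{sJ-kW/2}\}\le C\min\{1,(J/(kW))^s\}.$$
Apply (S.3) with $u=J/k$, and note that $\omega(J/k)\le J^{2s}\omega_*$. Since $J\le2^J$,
$$E\Gamma^2\le C\,6^{2sJ}J^{2s}\omega_*\le Ce^{5sJ}\omega_*\le Cn^{1/2}\omega_*.$$
Averaging $n$ independent copies of $\Gamma$ proves (S.2). ∎

**Lemma 3.** *Let $f\in\mathcal H(\beta,L)$. Let $Q$, of degree less than $r$, interpolate $f$ at $r$ distinct points of an interval $I\subseteq[0,1]$. Then $|f^{(j)}-Q^{(j)}|\le L|I|^{\beta-j}$ on $I$, for $0\le j<r$.*

*Proof.* By Rolle's theorem, each of these differences vanishes somewhere in $I$. The case $j=r-1$ follows because $Q^{(r-1)}$ is constant. Successive integration gives the other cases. ∎

We verify (S.1) by the following observation. Suppose that a probe at a uniform time $T$ is positive whenever $v(|T-t^*|)\le D$, for a continuous increasing function $v$. Then
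$$\{M\le0,\ W\le w\}\subseteq\{0\le D\le v(w)\},\qquad 0<w<1.\tag{S.4}$$
Indeed, if $D>v(w)$, the probe is positive at all times within some distance $w'>w$ of $t^*$. These times have measure at least $\min(w',1)>w$. For $w\ge1$, each $\omega$ used below satisfies (S.1) trivially once its constant is large enough.

### S2. Upper bounds in Theorems 1, 2(a), and 3

*Theorem 1.* Lemma 3 gives $|Q(t)-X(t)|\le L(|t-T|+2\Delta)^\beta$. Hence a burst probe is never positive when $M>0$, and (S.4) holds with $v(x)=2L(x+2\Delta)^\beta$. By C2, we may take $\omega(w)=C(w+\Delta)^\beta$. Since $kJ\asymp m\ell$, Lemma 2 proves (a).

Under the condition in (b), $\omega_*=o(n^{-1/2})$. Then (S.2) and the central limit theorem for $\widetilde P_S$ prove (b).

For (c), take $J=\lfloor k/(2s)\rfloor$ and $\Delta=m^{-2}$. The number $Eg(N)$ is determined by the distributions at $m$ time points, and it is within $Cm^{-2\beta}$ of $P_S$.

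*Theorem 2(a).* A count probe is never positive when $M>0$. If $X(0)\le0$ or $X(1)\le0$, then $W=1$. Otherwise, $M\le0$ implies that $t^*$ is interior, so $X'(t^*)=0$ when $\beta>1$. For $\beta\le2$, it follows that $X(t)\le-D+L|t-t^*|^\beta$. Apply (S.4) and Lemma 2 with $\omega(w)=Cw^\beta$.

*Theorem 3.* Under a regular schedule, interpolation on $r$ consecutive periods reconstructs $X$ uniformly within $L(r/m)^\beta$. By C2, the sign of $M$ is misclassified with probability at most $Cm^{-\beta}$. Average the resulting indicators over subjects. ∎

### S3. Upper bound in Theorem 2(b)

Let $\beta>2$ and $s=r+1$. We give one estimator for each term in $\rho_{n,m}$.

**The term $m^{-\beta}\ell^{-1}$.** Use half of the visits as pilot visits. Let $R_t$ be the distance from $t$ to its $(r-1)$th nearest pilot time. For each remaining visit $T$, let $Q_{t,T}$ interpolate $X$ at $T$ and at the $r-1$ pilot times nearest to $t$. Integrating the case $j=1$ of Lemma 3 from $T$ to $t$ gives
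$$|Q_{t,T}(t)-X(t)|\le L|t-T|(2R_t+|t-T|)^{\beta-1}.$$
Call the probe at $T$ positive if, for some $t$, the sum of $Q_{t,T}(t)$ and this bound is nonpositive.

Given the path and the pilot times, these probes are independent and identically distributed. They have no false positives, and (S.4) holds with $v(x)=2Lx(2R_{t^*}+x)^{\beta-1}$.

A binomial tail bound gives $P(R_{t^*}>x/m\mid X)\le Ce^{-cx}$. Thus, given $X$, the variable $R_{t^*}$ is stochastically dominated by a variable that is independent of $X$ and has $(\beta-1)$th moment at most $Cm^{1-\beta}$. By C2, (S.1) holds with $\omega(w)=C(wm^{1-\beta}+w^\beta)$. Lemma 2 gives the error bound $C(n^{-1/2}+m^{-\beta}\ell^{-1})$.

**The term $m^{-2}\ell^{2-2\beta}$.** This term is the smaller one only if $m\le\ell^\kappa$, where $\kappa=(2\beta-3)/(\beta-2)$. Assume this inequality. We may also assume that $\ell$ is large, because otherwise $m$ is bounded. Fix $\tau\in(0,1/4)$ with $4\tau(\beta-2)\le\eta$, and put
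$$H=\ell^{-2+4\tau},\qquad e_0=\ell^{-2+3\tau},\qquad\delta=(m\ell)^{-2}H^{\beta-2}\ge\ell^{-2\kappa-2\beta}.$$
It suffices to attain error $C\delta$.

Consider a path with $X(0)>0$, $X(1)>0$, and $M\le0$, so that $X'(t^*)=0$. Call it *flat* if $|X^{(j)}(t^*)|\le H^{\beta-j}$ for all $2\le j<r$, and *sharp* otherwise. Flat minima will be detected by counting, and sharp minima by an emulated search.

*Step 1: flat paths.* Form $g(N)$ from count probes at half of the visits. For a flat path, Taylor's theorem gives
$$X(t)\le-D+C\{H^{\beta-2}|t-t^*|^2+|t-t^*|^\beta\}.$$
As in (S.4), $P(\text{flat},W\le w)\le C(H^{\beta-2}w^2+w^\beta)$. Because $1/(m\ell)\le H$, Lemma 1 and (S.3) yield
$$E\{1_{[\text{flat}]}|q(W)|\}\le C\delta.\tag{S.5}$$

*Step 2: a search for sharp minima.* Put
$$\tau'=\frac{\tau(\beta-r+1)}{r},\qquad \nu=\Big\lceil\frac{2\kappa+2\beta}{\tau'}\Big\rceil,\qquad e_i=e_0\ell^{-i\tau'},\qquad\zeta=e_\nu\le\delta.$$
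A *query* names an interval of length $\zeta$ in $[0,1]$ and receives $(T,X(T))$, with $T$ uniform on that interval.

Start from a uniform point $t_0$. In round $i=0,\dots,\nu$, make $r$ queries to an interval containing $t_i$, and interpolate the answers by $Q$. If $Q'$ is nonconstant, choose one of its complex roots uniformly, and let $t_{i+1}$ be the point of $[0,1]$ nearest to that root. Otherwise, put $t_{i+1}=t_i$. The search makes $p=r(\nu+1)$ queries, and it succeeds if some queried value is nonpositive. Let $W'$ be its success probability given $X$. Then $W'=0$ if $M>0$.

Suppose that the path is sharp, with $|X^{(j)}(t^*)|>H^{\beta-j}$, and that $|t_i-t^*|\le e_i$. By Lemma 3, for large $\ell$,
$$|Q'(t^*)|\le L(2e_i)^{\beta-1},\qquad|Q^{(j)}(t^*)|\ge H^{\beta-j}/2.$$
In particular, $Q'$ is nonconstant. Let $x$ be the distance from $t^*$ to its nearest root. If $x>0$, differentiating the factorization of $Q'$ gives $|Q^{(j)}(t^*)|\le(r/x)^{j-1}|Q'(t^*)|$. Since $e_i/H\le\ell^{-\tau}$, we obtain
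$$x\le Ce_i(e_i/H)^{(\beta-j)/(j-1)}\le e_{i+1}.$$
Thus $|t_{i+1}-t^*|\le e_{i+1}$ with conditional probability at least $1/r$.

Consequently, with probability at least $e_0r^{-\nu}$, the last queries fall within $2\zeta$ of $t^*$. Also $\|X'\|_\infty\le C$, by C1 and Lemma 3 with equally spaced nodes. Hence there is a constant $C_0$ such that
$$W'\ge ce_0\quad\text{for every sharp path with }D>C_0\delta.\tag{S.6}$$

*Step 3: emulating the search with nonadaptive visits.* Set aside $p$ unused visits, and answer the queries with them in their order of generation. Output zero if a visit misses the requested interval or the search fails. Otherwise, output $\zeta^{-p}$. Each visit hits its interval with probability $\zeta$, and is then uniform on it. The output therefore has conditional mean $W'$.

Let $J'=\lfloor\ell^{1-\tau}\rfloor$ and $s'=\lceil(2\kappa+2\beta)/\tau\rceil$. Since $m\ge\ell$, the other half of the visits supplies $s'J'$ conditionally independent outputs $G_1,G_2,\dots$. Write $\Phi_{J'}^{s'}=\sum_ia_ix^i$, and set $G=\sum_ia_iG_1\cdots G_i$. By Lemma 1,
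$$E(G\mid X)=\Phi_{J'}(W')^{s'}\in[0,1],\qquad|G|\le(6\zeta^{-p})^{s'J'}\le\exp(C\ell^{1-\tau}\log\ell)\le n^{1/10}.$$

*Step 4: the combined score.* Average $g(N)G$ over subjects. Its conditional mean is $q(W)\Phi_{J'}(W')^{s'}$. This equals one if $M>0$, and zero if an endpoint value is nonpositive. The remaining paths contribute to the bias as follows.

* Flat paths contribute at most $C\delta$, by (S.5).
* Sharp paths with $D\le C_0\delta$ contribute at most $C\delta$, by C2.
* Other sharp paths contribute at most $(cJ'^2e_0)^{-s'}\le C\ell^{-\tau s'}\le C\delta$, by (S.6) and Lemma 1.

Finally, $|g|\le6^{sJ}\le Cn^{1/5}$, so the average has standard deviation at most $Cn^{-1/5}\le C\delta$. Averaging out the auxiliary randomization does not increase the risk. ∎

### S4. Lemmas for the lower bounds

The next lemma plays the role of a dual polynomial for the OR function (compare Špalek (2008)).

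**Lemma 4.** *Let $d$ and $B$ be positive integers, and let $w_0\in(0,1]$ satisfy $Bw_0\ge8d^2$. There are probability measures $\mu_0,\mu_1$ on $[0,w_0]$ with the same first $d$ moments and with $\int(1-w)^B\,d(\mu_0-\mu_1)\ge1/4$.*

*Proof.* Let $x_j=\sin^2\{\pi j/(4d)\}$, for $0\le j<4d$. Place mass $\Phi_d(x_j)/2$ at $w_0x_j$, using even $j$ for $\mu_0$ and odd $j$ for $\mu_1$.

With $x=\sin^2(\theta/2)$ and $i\le d$, the function $x^i\Phi_d(x)$ is a trigonometric polynomial of degree less than $2d$. Its average over either grid of $2d$ equally spaced angles is therefore its mean over the circle. For $i=0$, this mean is $1/d$. Hence both measures have mass one, and their first $d$ moments agree.

We have $\mu_0(\{0\})=1/2$, whereas $\mu_1$ is supported on $w\ge w_0/(4d^2)$. The integral is thus at least $1/2-e^{-2}\ge1/4$. ∎

**Lemma 5.** *Let $P_w=(1-w)P_0+wP_1$ for two probability measures $P_0,P_1$, and let $\mu_0,\mu_1$ be as in Lemma 4. Put $\Xi=\|\int P_w^{\otimes k}\,d(\mu_0-\mu_1)\|_1$. If $k\le d$, then $\Xi=0$. If $d\ge\log n$, then $\Xi\le1/n$ under either of the conditions*
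$$kw_0\|P_1-P_0\|_1\le de^{-3},\qquad kw_0^2\,\chi^2(P_1,P_0)\le de^{-3}.\tag{S.7}$$

*Proof.* Expand $\{P_0+w(P_1-P_0)\}^{\otimes k}$. The terms of degree at most $d$ in $w$ cancel, and $|\int w^j\,d(\mu_0-\mu_1)|\le w_0^j$. The triangle inequality and orthogonality in $L^2(P_0^{\otimes k})$ give, respectively,
$$\Xi\le\sum_{j>d}\binom kj(w_0\|P_1-P_0\|_1)^j,\qquad\Xi^2\le\sum_{j>d}\binom kj\{w_0^2\chi^2(P_1,P_0)\}^j.$$
Since $\binom kj\le(ek/j)^j$, the relevant sum is at most $\sum_{j>d}e^{-2j}\le n^{-2}$. ∎

All our constructions have the form $X=Z+f$. Here $Z$ is uniform on $[-1,1]$ and independent of a random function $f\in\mathcal H(\beta,1)$. Conditions C1–C2 then hold, and
$$P_{[0,1]}=\tfrac12(1+E\min f).\tag{S.8}$$
Suppose that two laws of $f$ give full-sample distributions within total variation distance $3/4$. Le Cam's two-point inequality then bounds the risk below by a constant times the difference in $E\min f$. Revealing additional variables to the statistician can only increase this distance.

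Fix an infinitely differentiable function $\varphi\ge0$, supported in $(0,1)$, with maximum one. Several constructions use
$$f(t)=-\delta\sum_{j=1}^B\xi_j\varphi(Bt-j+1),\qquad\xi_j\in\{0,1\},\qquad\delta=c_1B^{-\beta}.\tag{S.9}$$
For a small constant $c_1$, this function belongs to $\mathcal H(\beta,1)$, and $\min f=-\delta\max_j\xi_j$. We call $[(j-1)/B,j/B]$ the $j$th cell.

Take $B=1$, and let $\xi_1$ be Bernoulli with mean $1/2$ or $1/2+cn^{-1/2}$. This gives the lower bound $cn^{-1/2}$, even for fully observed paths. It remains to prove the second term of each lower bound.

### S5. Lower bounds in Theorems 1–3

*Theorem 1.* Put
$$k=m+2,\qquad d=\min(k,\lceil\log n\rceil),\qquad w_0=\frac{d}{2e^3k},\qquad B=\lceil8d^2/w_0\rceil\asymp m\ell.$$
Under hypothesis $i\in\{0,1\}$, each subject draws $w\sim\mu_i$, and then independent Bernoulli($w$) variables $\xi_j$ in (S.9). By Lemma 4, $E\min f$ differs by at least $\delta/4$ between the hypotheses.

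The data from any schedule can be simulated if we are given, for each subject, $Z$ and $k$ conditionally independent Bernoulli($w$) variables. To do so, assign the $j$th variable to the $j$th distinct cell visited for that subject. This reproduces the correct law, even for adaptive schedules: given the values of $w$ and the history, the unvisited cells remain independent Bernoulli variables. The simulation rule is the same under both hypotheses.

Apply Lemma 5 with $P_i$ the point mass at $i$. The distance between the full-sample laws is at most $n\Xi/2\le1/2$, which gives the lower bound $c(m\ell)^{-\beta}$.

If we take $d=k$ instead, the distributions at every $m$ time points agree, and $B\asymp m^2$. This completes part (c).

*Theorem 3.* In (S.9), take $B=(k_0+1)m$, and set $\xi_j=0$ for $j>k_0+1$. Let $(\xi_1,\dots,\xi_{k_0+1})$ be uniform on the vectors with an even sum under one hypothesis, and on those with an odd sum under the other. At most $k_0$ of these cells are visited. Their values are independent fair bits under both hypotheses, even when the cells are selected adaptively. The data therefore have the same law, while $E\min f$ differs by $2^{-k_0}\delta$.

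*Theorem 2(b).* If $m<12\log n$, then $\ell\asymp m$ and $\rho_{n,m}\le C(m\ell)^{-\beta}$, so Theorem 1 suffices.

Assume that $m\ge12\log n$, and replace the interior visit times by a Poisson process of intensity $2m$. Every subject then has at least $m$ such visits, except with probability at most $ne^{-m/4}\le1/9$. Selecting $m$ of them at random recovers the original experiment. It is therefore enough to bound the total variation distance in the Poisson experiment by $1/2$.

Take $d=\lceil\log n\rceil$, $w_0=1$, and $B=8d^2$. Generate $w$ and the $\xi_j$ as in the proof of Theorem 1. Let $t_j^\circ$ be the center of cell $j$. For $\varepsilon\in(0,1]$ to be chosen, put
$$h=\frac1{2\max(m,B)},\qquad a=4c_1B^{2-\beta},\qquad\Theta=c_2\min\{h^\beta,\varepsilon ah^2\}.$$
Let $\chi$ be an infinitely differentiable function supported in $(-1,1)$, with $0\le\chi\le1=\chi(0)$. With independent variables $U_{ji}$, uniform on $[-1,1]$, define
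$$f_j(x)=\chi(x)\Big\{-\varepsilon\xi_j+\sum_{i\ge1}U_{ji}2^{-i}x^i\Big\},\qquad f(t)=c_1B^{-\beta}\cos^2(\pi Bt)+\Theta\sum_{j=1}^Bf_j\Big(\frac{t-t_j^\circ}h\Big),$$
where $f_j=0$ outside $(-1,1)$. Each derivative of $f_j$ is bounded by a deterministic constant, and the perturbations have disjoint supports. Thus $f\in\mathcal H(\beta,1)$ for small $c_1$ and $c_2\le1/2$.

*Separation.* In cell $j$, write $x=(t-t_j^\circ)/h$. Then
$$f(t)\ge ah^2x^2-\Theta|x|-\Theta\varepsilon\xi_j\ge-\Theta\varepsilon(\xi_j+c_2/4),\qquad f(t_j^\circ)=-\Theta\varepsilon\xi_j.$$
Hence $\min f+\Theta\varepsilon\max_j\xi_j\in[-\Theta\varepsilon/8,0]$. By Lemma 4, $E\min f$ differs by at least $\Theta\varepsilon/8$ between the hypotheses.

*Indistinguishability.* Reveal $Z$, so that values of $f$ are observed. Given $w$, the data from the $B$ cells are independent. After translation, they have the common law $(1-w)P_0+wP_1$, where $P_i$ corresponds to $\xi_j=i$.

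Only visits with $|x|<1$ are informative. Their positions $x_1,\dots,x_\nu$ form a Poisson process of intensity $\lambda=2mh\le1$ on $(-1,1)$. Condition on these positions, and write
$$\prod_{l=1}^\nu(1-x/x_l)=1+\sum_{i\ge1}u_ix^i.$$
This polynomial vanishes at every visit. Changing $\xi_j$ from zero to one therefore has the same effect on the data as shifting each $U_{ji}$ by $\varepsilon2^iu_i$. The conditional total variation distance is zero if $\nu=0$. Otherwise, for any $\theta\in(0,1)$, it is at most
$$\min\Big\{1,\ \varepsilon\sum_{i\ge1}2^i|u_i|\Big\}\le\varepsilon^\theta\prod_{l=1}^\nu(1+2/|x_l|)^\theta.$$
The Poisson product formula gives
$$\|P_1-P_0\|_1\le2\varepsilon^\theta\Big[\exp\Big\{\lambda\int_{-1}^1\big((1+2/|x|)^\theta-1\big)\,dx\Big\}-e^{-2\lambda}\Big]\le C_\theta\lambda\varepsilon^\theta.$$

Choose $1/\theta=1+\eta/2$ and $\varepsilon=\{c_3/(\lambda\ell)\}^{1/\theta}$. We have $c\le\lambda\ell\le\ell$. Thus, for small $c_3$, we have $\varepsilon\le1$, and the first condition in (S.7) holds with $k=B$. Lemma 5 gives the required distance bound.

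*Size of the separation.* Since $\varepsilon\ge c\ell^{-\eta/2}/(mh\ell)$,
$$\Theta\varepsilon\ge c\,\ell^{-\eta}\min\Big\{\frac{h^{\beta-1}}{m\ell},\ \frac{B^{2-\beta}}{(m\ell)^2}\Big\}.$$
The second entry has order $m^{-2}\ell^{2-2\beta}$. If $m\ge B$, the first has order $m^{-\beta}\ell^{-1}$. If $m<B$, it has order $\ell^{2-2\beta}/(m\ell)\ge m^{-2}\ell^{2-2\beta}$. In both cases, $\Theta\varepsilon\ge c\ell^{-\eta}\rho_{n,m}$. ∎

### S6. Proof of Theorem 4

Write $\psi=\psi_{n,m}$. For the upper bound, we may assume that $n$ is large.

*Estimating the quantile curve.* Divide $[0,1]$ into $1/h=\lceil\psi^{-1/\gamma}\rceil$ equal intervals. Let $K_h(t,u)$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree less than $\lceil\gamma\rceil$. It satisfies $\int|K_h(t,u)|\,du\le C$, and it approximates functions in $\mathcal H(\gamma,L)$ uniformly within $Ch^\gamma$.

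Using the anchors of the first $n'=\lfloor n/2\rfloor$ subjects, put
$$\widehat F_t(z)=\frac1{n'k}\sum_{i\le n'}\sum_{j\le k}K_h(t,T_{ij})1_{[Y_i(T_{ij})\le z]},$$
for $z$ in a grid of mesh $1/n$ covering $[-L,L]$. Let $\widetilde F_u$ be the empirical distribution function of $Y_1(u),\dots,Y_{n'}(u)$.

Given the paths, $\widehat F_t(z)$ has mean $\int K_h(t,u)\widetilde F_u(z)\,du$. Over all intervals and grid values, it has $O(n/h)$ local Legendre coefficients. Each is an average of $n'k$ conditionally independent terms, bounded by $C/h$ and with variance at most $C/h$. Bernstein's inequality and a union bound show that the expected maximal deviation from the conditional mean is at most $C(v^{1/2}+v)$, where $v=\log n/(nmh)$.

Because $1/m\le\ell\psi^{1/\beta}$,
$$v\le Cn^{-1}(\log n)^2\psi^{1/\beta-1/\gamma}\le C\psi^2.$$
For the last inequality, use $\gamma>\beta$ and $n^{-1}\le\psi^2$ if $\psi\le n^{-1/4}$. Otherwise, use $n^{-1/2}\le\psi^2\le4$.

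Next, the paths are uniformly Hölder of order $\min(\beta,1)$. If $|u-u_0|^{\min(\beta,1)}\le x$ and $|z-z_0|\le x$, the function $1_{[Y(u)\le z]}$ therefore lies between the two functions $1_{[Y(u_0)\le z_0\mp Cx]}$. By C4, this bracket has $L^2$ size at most $C\sqrt x$. The bracketing numbers are thus polynomial, and the bracketing entropy integral is bounded. The expected supremum of an empirical process is at most a constant times that integral (van der Vaart (1998, Corollary 19.35)). Hence
$$E\sup_{u,z}|\widetilde F_u(z)-F_u(z)|\le Cn^{-1/2}.$$

Combining these bounds with C3 gives $E\max_z\sup_t|\widehat F_t(z)-F_t(z)|\le C\psi$. Let $\widehat y(t)$ be the smallest grid value with $\widehat F_t(z)\ge\alpha$, or the largest grid value if there is none. By C4 and boundedness,
$$\epsilon:=\|\widehat y-y_\alpha\|_\infty\le C\Big\{\max_z\sup_t|\widehat F_t(z)-F_t(z)|+n^{-1}\Big\},$$
so $E\epsilon\le C\psi$.

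*Estimating the RTP.* For the other subjects, let $Q$ interpolate $Y$, and replace the right side of (3.1) by $\widehat y(t)$. Condition on the first half of the sample. A probe can be positive only if $M\le\epsilon$, and it is positive whenever $\epsilon+2L(|T-t^*|+2\Delta)^\beta\le D$. Thus (S.1) holds with $\omega(w)=C\{\epsilon+(w+\Delta)^\beta\}$. Apply Lemma 2, take expectations, and divide by $1-\alpha$.

*Lower bound.* Extend (S.9) periodically, and take $c_1\le a_0/2$. Put $Y(t)=Z+f(t+V)$, where $V$ is an independent uniform shift. The marginal distributions do not depend on $t$, and all conditions of the theorem hold. Direct calculation gives
$$y_\alpha=2\alpha-1+Ef(V),\qquad P_{[0,1]}=1-\alpha+\tfrac12\{E\min f-Ef(V)\}.$$
Reveal $V$, and use the two laws from the proof of Theorem 1. They have the same value of $Ef(V)$, so the bound $c(m\ell)^{-\beta}$ follows as before. In the construction with $B=1$, the expression in braces is $-c_1(1-\int\varphi)E\xi_1$, which gives the bound $cn^{-1/2}$. ∎

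### S7. Proof of Theorem 5

If $m$ is bounded, so is $n$, and the bound $cn^{-1/2}$ suffices. Let $m$ be large, and put $B=\lceil(m/\log m)^{1/(2\beta+1)}\rceil$.

For the upper bound, use the projection kernel of S6, with $h=1/B$ and degree less than $r$. Estimate each path by $m^{-1}\sum_jK_h(t,T_j)X_j^{\mathrm{obs}}$, where $X_j^{\mathrm{obs}}$ is the noisy value of $X(T_j)$. Apply Bernstein's inequality to its $O(B)$ coefficients. With probability at least $1-1/m$, the uniform error is at most
$$C\{B^{-\beta}+(B\log m/m)^{1/2}\}\le CB^{-\beta}.$$
By C2, the sign of $M$ is misclassified with probability at most $CB^{-\beta}$. Average the indicators over subjects.

For the lower bound, use (S.9) with the mixing measures of Lemma 4, taking $d=\lceil\log n\rceil$ and $w_0=8d^2/B$. For large $m$, we have $d\le B^{1/5}$, $w_0\le1$, and $m\ge12\log n$. Reveal $Z$, and pass to Poisson visits as in S5. The two laws for the data in one cell satisfy
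$$1+\chi^2(P_1,P_0)=\exp\Big\{\frac{2m}B\int_0^1\big(e^{\delta^2\varphi(x)^2/\sigma^2}-1\big)\,dx\Big\}\le\exp(Cc_1^2\log m)\le B^{1/4},$$
provided that $c_1$ is small. Hence $Bw_0^2\chi^2(P_1,P_0)\le64d^4B^{-3/4}\le de^{-3}$ for large $m$. Lemmas 4 and 5, together with (S.8), give the lower bound $cB^{-\beta}$. ∎

## References

Aue, A., Hörmann, S. and Ofner, M. (2026). Inference for sparsely sampled Gauss–Markov processes under outcome-dependent dropout. arXiv:2609.23617.

Berger, M., Hermann, P. and Holzmann, H. (2023). From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics* **39**, 2330–2355.

Goćwin, M. (2006). On the complexity of searching for a maximum of a function on a quantum computer. *Quantum Information Processing* **5**, 31–41.

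Kahn, J., Linial, N. and Samorodnitsky, A. (1996). Inclusion-exclusion: Exact and approximate. *Combinatorica* **16**, 465–477.

Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica* **10**, 349–365.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. In *Proceedings of the 54th IEEE Symposium on Foundations of Computer Science*, 110–116.

Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349. Springer.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. In *Proceedings of the Conference on Learning Theory*. arXiv:1702.05574.

Sliwinski, M. J. (2008). Measurement-burst designs for social health research. *Social and Personality Psychology Compass* **2**, 245–261.

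Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. In *Proceedings of the 36th International Conference on Machine Learning*, 6448–6457.

Wu, C. O. and Tian, X. (2013). Nonparametric estimation of conditional distribution functions and rank-tracking probabilities with longitudinal data. *Journal of Statistical Theory and Practice* **7**, 259–284.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics* **47**, 857–883.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *The Annals of Statistics* **44**, 2281–2321.

Zhang, X., Wu, M. and Wu, C. O. (2024). Dynamic copula-based nonparametric estimation of rank-tracking probabilities with longitudinal data. *Statistica Sinica* **34**, 889–909.
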